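\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eop}{\hfill$\square$}

\title{\textbf{$k$-nearest neighbors prediction and classification for spatial data without mixing:\\ the sharp Cover--Hart constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\rule{1\linewidth}{1.5pt}\end{center}
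\noindent\textbf{Abstract}\\
This paper determines how much the double nearest neighbor rule of Ahmed, Ndiaye, Attouch and Dabo-Niang can lose when its assumptions on dependence are reduced to stationarity. The rule takes the $k'$ sites closest to the prediction site and votes among the $k$ of them with the closest covariates. Consider any strictly stationary field on $\Z^N$ with covariates in $\R^d$, and let $k\to\infty$ and $k/k'\to0$. At an interior site, the upper limit of the error probability of the unweighted rule is at most $\min\{1,(1+\kappa_{N,d})L^*\}$, where $L^*$ is the Bayes error and $\kappa_{N,d}$ is the strict kissing number of a product of two balls. For polynomially growing $k$ and $k'$, this is the exact worst case for every $L^*\in(0,1/2]$. It remains so among fields that have independent labels, have bounded pair densities and mix at a slow polynomial rate. For planar data with two covariates the constant is exactly $30$. The same constant is sharp for the mean absolute error of the unweighted predictor, for bounded covariates without ties and a Lipschitz regression function. We also give bounds for weighted rules and show that no constant exists at a corner of the observed region.
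\begin{center}\rule{1\linewidth}{1.5pt}\end{center}

\section{Introduction}

Observations made at neighboring sites are dependent, and the theory of nonparametric spatial estimation usually controls this dependence by a mixing condition. See \citet{tran}, \citet{biau}, \citet{dabo} and, for classification, \citet{younso}. Recent work on nearest neighbors for dependent data also assumes a rate of decay of the dependence \citep{bouka,gao}.

\citet{ahmed} introduced a double nearest neighbor rule. It selects $k'$ sites by spatial distance, keeps $k$ of them by covariate distance, and weights these with two kernels. They obtain the consistency of the rule when the mixing coefficients decay like $t^{-\theta}$, under conditions that force $\theta>N(4d+8)$. Here $N$ is the dimension of the lattice and $d$ is the number of covariates. They acknowledge that this hypothesis has little practical value. We ask what can be guaranteed without it.

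For independent data, the limiting error of the single nearest neighbor rule is at most twice the Bayes error $L^*$ \citep{cover}, and voting among a growing number of neighbors removes the factor two \citep{stone}. \citet{kulkarni} allow arbitrary covariate sequences, but their responses are conditionally independent. \citet{holst} study nearest neighbor risks under specific models of dependence. \citet{bahri} allow arbitrary label corruption, with guarantees that depend on how spread out the corrupted points are. On the negative side, no classification scheme is consistent for all stationary ergodic processes when it is tested on an independent observation \citep{nobel}. These results do not determine the error of a nearest neighbor vote at a site of the training field when labels and covariates are arbitrarily dependent.

We find the exact worst case of this error. For the unweighted double rule at an interior site, with $k$ and $k'$ powers of the sample size, we prove that for $0<p\le1/2$
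\begin{equation}\label{main}
\sup\Big\{\limsup_{\bn\to\infty}L_\bn:\ \text{stationary fields with }L^*=p\Big\}=\min\{1,(1+\kappa_{N,d})\,p\}.
\end{equation}
The integer $\kappa_{N,d}$ is defined by a packing problem and grows exponentially with $N+d$. So stationarity alone gives a Cover--Hart inequality, but voting no longer removes the constant. Since $\kappa_{2,2}=29$, a planar field with two covariates and Bayes error $1/30$ can make the rule err with probability above $0.99$ for infinitely many sample sizes.

The fields that approach the supremum have independent labels, uniform covariates and bounded pair densities. They also satisfy the mixing inequality of \citet{ahmed} with a small exponent. Replacing the uniform covariate kernel by the Epanechnikov, biweight, triweight or triangular kernel lowers the worst ratio to $L^*$ by at most a power of $d$.

The upper bound uses the selection argument of \citet{besicovitch}. Kissing numbers are known to govern the in-degrees of nearest neighbor graphs \citep{miller} and the weak type constant of the centered maximal operator for general measures \citep{aldaz}. Our Lemma~\ref{cover} adapts these arguments to the neighborhoods of the double rule. The main work is the lower bound, which places an extremal configuration at infinitely many scales of a single mixing field.

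Section~\ref{model} defines the rule. Section~\ref{results} gives the results on classification and Section~\ref{prediction} those on prediction. Section~\ref{values} evaluates the constant and Section~\ref{conclusion} concludes. All proofs are in the Appendix.

\section{The model and the double nearest neighbor rule}\label{model}

Let $Z_\bi=(X_\bi,Y_\bi)\in\R^d\times\R$, $\bi\in\Z^N$, be a random field. We write $\|\cdot\|$ for the Euclidean norm and $|S|$ for the cardinality of a set $S$. The prediction site is taken as the origin. For $\bn=(n_1,\dots,n_N)$ put $\hat\bn=n_1\cdots n_N$ and $\bi/\bn=(i_1/n_1,\dots,i_N/n_N)$. The notation $\bn\to\infty$ means that all the $n_r$ tend to infinity with bounded ratios.

Let $k=k_\bn\le k'=k'_\bn$ be positive integers. Let $h_\bn$ be the $k'$-th smallest of the numbers $\|\bi/\bn\|$, $\bi\ne\bo$, and set
\[
|\bi|_\bn=h_\bn^{-1}\|\bi/\bn\|,\qquad \V=\{\bi\ne\bo:|\bi|_\bn\le1\}.
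\]
We observe $X_\bo$ and $(Z_\bi)_{\bi\in\V}$. This is what we mean by an interior site. It covers the center of an $n_1\times\dots\times n_N$ rectangle when $k'=o(\hat\bn)$.

For any site $\bj$, let $H_\bj$ be the $k$-th smallest of the distances $\|X_\bi-X_\bj\|$, $\bi\in\bj+\V$. Given two kernels $K_1,K_2$, put
\[
w_{\bj\bi}=K_1\Big(\frac{\|X_\bi-X_\bj\|}{H_\bj}\Big)K_2(|\bi-\bj|_\bn),\qquad \bi\in\bj+\V,
\]
with $0/0=0$ and $t/0=\infty$ for $t>0$. All other weights are zero.

When $Y$ takes values in $\{0,\dots,M-1\}$, the rule of \citet{ahmed} returns a class $g_\bn$ that maximizes $\sum_\bi w_{\bo\bi}\I_{\{Y_\bi=y\}}$ over $y$. Ties may be broken in any way. We compare the error at the prediction site with the Bayes error:
\[
L_\bn=\PP(g_\bn\ne Y_\bo),\qquad \overline L=\limsup_{\bn\to\infty}L_\bn,\qquad L^*=\inf_gL(g),
\]
where $L(g)=\PP(g(X_\bo)\ne Y_\bo)$ and $g$ ranges over Borel classifiers.

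\section{Main results}\label{results}

Let $\kappa=\kappa_{N,d}$ be the largest number of pairs of unit vectors $(u_a,v_a)\in\R^N\times\R^d$ such that
\begin{equation}\label{kappa}
\|u_a-u_b\|>1\quad\text{or}\quad\|v_a-v_b\|>1\qquad\text{for all }a\ne b.
\end{equation}
We use the following assumptions.
\begin{itemize}
\item[(A1)] The field $(Z_\bi)$ is strictly stationary.
\item[(A2)] $k\to\infty$ and $k/k'\to0$.
\item[(A3)] $K_1$ is nonincreasing, positive on $[0,1)$ and zero on $(1,\infty]$, with $K_1(0)=1$.
\item[(A4)] $\I_{[0,1]}\le K_2\le\lambda\,\I_{[0,1]}$ for some $\lambda\ge1$.
\end{itemize}
For the lower bounds we specialize (A2) to
\begin{itemize}
\item[(A2$'$)] $k'\sim\hat\bn^{\gamma}$ and $k\sim\hat\bn^{\tilde\gamma}$, where $0<\tilde\gamma<\gamma<1$.
\end{itemize}
Put $\theta_0=\frac N2(1-\tilde\gamma/\gamma)$. We call a strictly stationary field \emph{regular} if it has the following properties.
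\begin{itemize}
\item[(R1)] The $Y_\bi$ are independent and take finitely many values. The covariate $X_\bo$ is uniform on $[0,1]^d$ and independent of $(Y_\bi)_{\bi\in\Z^N}$.
\item[(R2)] The covariates at any finite set of sites have a joint density. The densities of the pairs $(X_\bi,X_\bj)$, $\bi\ne\bj$, are uniformly bounded.
\item[(R3)] For every $\theta\in(0,\theta_0)$ there is $C_\theta$ such that, for all disjoint finite sets $S,S'$ and all events $A\in\sigma(Z_\bi,\bi\in S)$ and $B\in\sigma(Z_\bi,\bi\in S')$,
\[
|\PP(A\cap B)-\PP(A)\PP(B)|\le C_\theta\min(|S|,|S'|)\,\mathrm{dist}(S,S')^{-\theta}.
\]
\end{itemize}

\begin{remark}\textbf{}
\begin{enumerate}
\item Assumption (A1) requires no ergodicity, density or smoothness.
\item Assumption (A3) is a normalized radial case of (H3) in \citet{ahmed}. Assumption (A4) is their (H4) with $\rho=1$ and $\lambda=C_2/C_1$, and (A2\,$'$) contains their (H2). The unweighted rule has $K_1=K_2=\I_{[0,1]}$ and $\lambda=1$.
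\item A regular field has a constant covariate density and a constant regression function, and it satisfies their (H5). Its dependence differs from theirs in two respects. The mixing exponent is small, and the noise is independent of each single covariate but need not be independent of the whole covariate field.
\end{enumerate}
\end{remark}

The first theorem is a Cover--Hart inequality for all stationary fields.

\begin{theorem}\label{upper}
Under (A1)--(A4), for any number of classes,
\[
\overline L\le(1+\lambda\kappa)L^*\quad\text{if }K_1(1)>0,\qquad\qquad
\overline L\le\big(1+(\lambda+1)\kappa\big)L^*\quad\text{if }K_1(1)=0.
\]
The first bound remains valid if $k'$ is deterministic and $k$ is chosen from the data, in any way, between two deterministic sequences that satisfy (A2).
\end{theorem}

The next theorem shows that the first bound is sharp for every $N$, $d$ and $\lambda$. The case $\lambda=1$ gives (\ref{main}).

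\begin{theorem}\label{lower}
Assume (A2\,$'$) and let
\begin{equation}\label{kernels}
K_1=\I_{[0,1]},\qquad K_2=\I_{[0,1/2]}+\lambda\,\I_{(1/2,1]}.
\end{equation}
For every $p\in(0,1/2]$, the supremum of $\overline L$ over regular fields with labels in $\{0,1\}$ and $L^*=p$ equals
\[
\min\{1,(1+\lambda\kappa)p\}.
\]
\end{theorem}

Thus properties (R1)--(R3) together give no improvement over stationarity alone. A lower bound proportional to $\kappa$ also holds for every admissible pair of kernels.

\begin{theorem}\label{allkernels}
Under (A2\,$'$), (A3) and (A4), the supremum of $\overline L/L^*$ over regular fields with labels in $\{0,1\}$ and $L^*>0$ is at least
\[
\frac{\kappa}{24\lambda}\,K_1\Big(1-\frac1{4d}\Big).
\]
\end{theorem}

The last factor is at least $(4d)^{-1}$ for the triangular and Epanechnikov kernels, $(4d)^{-2}$ for the biweight kernel and $(4d)^{-3}$ for the triweight kernel.

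Theorem~\ref{upper} does not extend to a corner of the observed region.

\begin{theorem}\label{corner}
Assume (A2\,$'$). Consider the unweighted rule in which $h_\bn$, $\V$, $H_\bo$ and the vote use only sites with nonnegative coordinates. For every $p\in(0,1/2]$, the supremum of $\overline L$ over regular fields with labels in $\{0,1\}$ and $L^*=p$ is at least $1-p$.
\end{theorem}

\section{Prediction of a real-valued response}\label{prediction}

For an integrable response, write $r(x)=\E(Y_\bo\mid X_\bo=x)$ and $\varepsilon_\bi=Y_\bi-r(X_\bi)$. The predictor is
\[
\widehat Y_\bo=\frac{\sum_\bi w_{\bo\bi}Y_\bi}{\sum_\bi w_{\bo\bi}}.
\]
Lemma~1 of \citet{ahmed} states that the regression estimate converges to $r$ under their assumptions. The benchmark for the mean absolute error, which is the criterion of their soil study, is therefore $\E|\varepsilon_\bo|$. Under stationarity alone, their bias term $(k/k')^{1/d}$ is unchanged and the benchmark is multiplied by the same constant as before.

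\begin{theorem}\label{mae}
\textup{(i)} Assume (A1), (A4) and $K_1=\I_{[0,1]}$. Suppose that $X_\bo$ is bounded, that $r$ is Lipschitz, and that the distances $\|X_\bi-X_\bo\|$, $\bi\in\Z^N$, are almost surely distinct. Then for all $1\le k\le k'$,
\[
\E|\widehat Y_\bo-Y_\bo|\le(1+\lambda\kappa)\,\E|\varepsilon_\bo|+C\,(k/k')^{1/d},
\]
where $C$ depends only on $N$, the bound on $X_\bo$ and the Lipschitz constant.

\textup{(ii)} Under (A2\,$'$), with the kernels (\ref{kernels}), the supremum of
\[
\limsup_{\bn\to\infty}\E|\widehat Y_\bo-Y_\bo|\big/\E|\varepsilon_\bo|
\]
over regular fields with $r\equiv0$ and $\E|\varepsilon_\bo|>0$ equals $1+\lambda\kappa$.
\end{theorem}

\section{Numerical values of the constant}\label{values}

Let $\tau_d$ be the largest number of unit vectors of $\R^d$ with mutual distances greater than one. Then $\tau_1=2$ and $\tau_2=5$. Also $\tau_3=12$, by the icosahedron and the fact that the kissing number of $\R^3$ is $12$ \citep{schutte}.

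\begin{proposition}\label{prop}
We have $\kappa_{N,d}=\kappa_{d,N}$ and
\[
(2/\sqrt3)^{N+d}\le\tau_N\tau_d\le\kappa_{N,d}\le3^{N+d}.
\]
Moreover $\kappa_{1,d}=2\tau_d$, $\kappa_{2,d}\le6\tau_d-1$ and $\kappa_{2,2}=29$.
\end{proposition}

Table~\ref{tab} lists the resulting constants. Since $29>\tau_2^2=25$, the two stages of the rule interact, and their costs do not simply multiply. The configuration of $29$ pairs is a cyclic packing of the kind used for strong products of graphs by \citet{shannon} and \citet{hales}.

\begin{table}[h]
\centering
\caption{Worst ratio $\overline L/L^*$ for the unweighted rule under (A2$'$).}\label{tab}
\begin{tabular}{l|ccccc}
\hline
$(N,d)$ & $(1,1)$ & $(1,2)$, $(2,1)$ & $(1,3)$, $(3,1)$ & $(2,2)$ & $(2,3)$\\
\hline
$1+\kappa_{N,d}$ & $5$ & $11$ & $25$ & $30$ & between $61$ and $72$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{conclusion}

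At an interior site, the assumptions on dependence behind the unweighted double nearest neighbor classifier can be reduced to stationarity at the price of the factor $1+\kappa_{N,d}$. No smaller factor is possible, even under slow polynomial mixing. We have not determined the exact constant for each individual pair of kernels. Theorems~\ref{upper} and~\ref{allkernels} locate it up to a power of $d$ for fixed $\lambda$ and the usual compactly supported covariate kernels. The exact constant for the squared error is also left open.

\section{Appendix}

\subsection*{Technical lemmas}

For a site $\bj$ and $t\ge0$, let
\[
C_\bj(t)=\{\bi\in\Z^N:|\bi-\bj|_\bn\le1,\ \|X_\bi-X_\bj\|\le t\}.
\]
This set contains $\bj$.

\begin{lemma}\label{cover}
Let $J$ be a finite set of sites with radii $t_\bj\ge0$. There is $J_0\subset J$ such that the sets $C_\bj(t_\bj)$, $\bj\in J_0$, cover $J$ and no site belongs to more than $\kappa$ of them.
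\end{lemma}

\noindent\textit{Proof.} Go through $J$ in order of nonincreasing radius. Keep $\bj$ unless it lies in $C_\bl(t_\bl)$ for a site $\bl$ already kept. The sets of the kept sites cover $J$. Suppose that $\bl$ was kept before $\bj$ and that both sets contain $\bi$. Then at least one of the following holds:
\begin{gather*}
|\bj-\bl|_\bn>1\ge\max(|\bj-\bi|_\bn,|\bl-\bi|_\bn),\\
\|X_\bj-X_\bl\|>t_\bl\ge\max(\|X_\bj-X_\bi\|,\|X_\bl-X_\bi\|).
\end{gather*}
If $\|x-y\|>\max(\|x\|,\|y\|)$, then $x,y\ne0$ and $2\langle x,y\rangle<\min(\|x\|^2,\|y\|^2)\le\|x\|\|y\|$. So the directions of $x$ and $y$ are at distance greater than one. To each kept $\bj$ whose set contains $\bi$, assign the directions of $(\bj-\bi)/\bn$ and of $X_\bj-X_\bi$, giving a zero vector any direction. These pairs satisfy (\ref{kappa}), so there are at most $\kappa$ of them. \eop

\medskip
The next lemma is a spatial form of the usual packing bound for nearest neighbor distances; compare \citet{kulkarni}.

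\begin{lemma}\label{radius}
Under (A1), for every $A>0$,
\[
\E\big[(H_\bo\wedge A)^d\,\I_{\{\|X_\bo\|\le A\}}\big]\le C_N(3A)^d\,k/k'.
\]
In particular $H_\bo\to0$ in probability under (A2).
\end{lemma}

\noindent\textit{Proof.} Let $W=\{\bj:|\bj|_\bn\le1/2\}$. The unit ball of $\R^N$ is covered by $C_N$ sets of diameter at most $1/2$, so $k'\le|\V|\le C_N|W|$. Consider the open balls of center $X_\bj$ and radius $(H_\bj\wedge A)/2$, for $\bj\in W$ with $\|X_\bj\|\le A$. They lie in the ball of radius $3A/2$ about the origin. Suppose that $k+1$ of them had a common point, and let $\bj$ index the largest. Then $k$ sites $\bl\in\bj+\V$ would satisfy $\|X_\bl-X_\bj\|<H_\bj$, which is impossible. Comparing volumes gives
\[
\sum_{\bj\in W}(H_\bj\wedge A)^d\,\I_{\{\|X_\bj\|\le A\}}\le k(3A)^d.
\]
Now take expectations. \eop

\begin{lemma}\label{nonzero}
Under (A1), (A3) and (A4), $\PP(\sum_\bi w_{\bo\bi}=0)\le C_{N,d}/k$.
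\end{lemma}

\noindent\textit{Proof.} Suppose that all the weights $w_{\bj\bi}$ at $\bj$ vanish. Then $H_\bj>0$ and no $\bi\in\bj+\V$ has $\|X_\bi-X_\bj\|<H_\bj$. Hence at least $k$ of these sites have $\|X_\bi-X_\bj\|=H_\bj$. Draw an arrow from $\bj$ to each of them.

Let $\bj\ne\bl$ both send an arrow to $\bo$, with $|\bj-\bl|_\bn\le1$. Then $\|X_\bj-X_\bl\|\ge\max(H_\bj,H_\bl)$, so $X_\bj-X_\bo$ and $X_\bl-X_\bo$ form an angle of at least $\pi/3$. By compactness, at most $C_{N,d}$ arrows arrive at $\bo$. By stationarity, the expected numbers of arrows leaving and entering $\bo$ are equal. \eop

\subsection*{Proof of Theorem~\ref{upper}}

Translate the dyadic grid of $\R^d$ so that all its faces are null sets for the law of $X_\bo$. Fix a classifier $g$ that is constant on the cubes of one generation. By martingale convergence, the infimum of $L(g)$ over such classifiers is $L^*$.

Call a site $\bi$ \emph{good} if $Y_\bi=g(X_\bi)$, and \emph{bad} otherwise. Let $F$ be the set of good sites $\bj$ such that
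\[
\sum_\bi w_{\bj\bi}>0\qquad\text{and}\qquad\sum_{\bi\text{ good}}w_{\bj\bi}\le\sum_{\bi\text{ bad}}w_{\bj\bi}.
\]
By Lemmas~\ref{radius} and~\ref{nonzero}, with probability tending to one, $g$ is constant on the closed ball of center $X_\bo$ and radius $H_\bo$, and the weights at $\bo$ are not all zero. On this event, if $\bo$ is good, the sites of positive weight that vote for $Y_\bo$ are exactly the good ones. Hence
\begin{equation}\label{split}
L_\bn\le L(g)+\PP(\bo\in F)+o(1).
\end{equation}

Put $\lambda_\bn=\lambda+(1+\lambda)/(kK_1(1))$ if $K_1(1)>0$, and $\lambda_\bn=\lambda+1$ otherwise. We claim that every $\bj\in F$ has a radius $t_\bj$ with
\begin{equation}\label{ratio}
|\{\text{good sites of }C_\bj(t_\bj)\}|\le\lambda_\bn\,|\{\text{bad sites of }C_\bj(t_\bj)\}|.
\end{equation}
For $0<u<1$, let $S_u$ be the set of $\bi\in\bj+\V$ with $K_1(\|X_\bi-X_\bj\|/H_\bj)>u$. If $S_u$ is not empty, it equals $C_\bj(t)\setminus\{\bj\}$ for some $t$, because $K_1$ is nonincreasing. Let $G(u)$ and $B(u)$ count its good and bad sites, and let $G$ and $B$ be their integrals over $(0,1)$. By (A4) and the definition of $F$, we have $G\le\lambda B$ and $B>0$.

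If $K_1(1)>0$, then $(1+\lambda)B\ge G+B\ge kK_1(1)$, so $G+1\le\lambda_\bn B$. Some $u$ therefore has $G(u)+1\le\lambda_\bn B(u)$. If $K_1(1)=0$, some $u$ has $S_u\ne\emptyset$ and $G(u)\le\lambda B(u)$. Then $B(u)\ge1$, and again $G(u)+1\le\lambda_\bn B(u)$. This proves (\ref{ratio}), where the term $1$ accounts for $\bj$ itself.

Let $\Gamma$ be a cube in $\Z^N$ and apply Lemma~\ref{cover} to $F\cap\Gamma$. All sites of $F$ are good, so (\ref{ratio}) gives
\[
|F\cap\Gamma|\le\lambda_\bn\kappa\,|\{\text{bad sites of }\Gamma\cup(\Gamma+\V)\}|.
\]
Take expectations, divide by $|\Gamma|$, and let $\Gamma$ grow with $\bn$ fixed. We get $\PP(\bo\in F)\le\lambda_\bn\kappa L(g)$. Both bounds now follow from (\ref{split}).

For a data-dependent $k\in[k^-,k^+]$ and $K_1(1)>0$, replace $F$ by the union of the sets $F$ over all $k$ in this range. Then (\ref{split}) holds by Lemma~\ref{radius} applied with $k^+$, and (\ref{ratio}) holds with $\lambda_\bn$ computed from $k^-$. The rest is unchanged. \eop

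\subsection*{Construction of regular fields}

A \emph{pattern} is a finite family of \emph{clusters} $c$. Each cluster has a location $s_c\in\R^N$, a covariate $x_c\in\R^d$, a label $y_c\in\R$ and a mass $m_c>0$. We require $\|s_c-s_{c'}\|\ne1$ for all $c,c'$, and say that $c$ is \emph{visible} from $c'$ if $\|s_c-s_{c'}\|<1$. Let $m=\sum_cm_c$. The next lemma shows that any pattern can be made to appear around the prediction site for infinitely many sample sizes.

\begin{lemma}\label{realize}
Let $k_n\sim n^{N\tilde\gamma}$ and $R_n\asymp n^\gamma$, with $0<\tilde\gamma<\gamma$. Fix a pattern and a sufficiently small $\eta>0$. There are independent variables $c_\bi$ with $\PP(c_\bi=c)=m_c/m$, a regular field with $Y_\bi=y_{c_\bi}$, integers $n_\ell\uparrow\infty$ and numbers $\delta_\ell>0$ with the following property.

Fix $\ell\ge1$ and write $k=k_{n_\ell}$, $R=R_{n_\ell}$ and $\V=\{\bi:0<\|\bi\|\le R\}$. With probability at least $1-\eta$, there are disjoint sets $I_c\subset\V$, one for each cluster $c$ visible from $c_\bo$, such that:
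\begin{itemize}
\item[(P1)] $\big||I_c|-m_ck\big|\le\eta k$;
\item[(P2)] every $\bi\in I_c$ has $c_\bi=c$ and
\[
\|\bi/R-(s_c-s_{c_\bo})\|\le\eta,\qquad\|(X_\bi-X_\bo)/\delta_\ell-(x_c-x_{c_\bo})\|\le\eta;
\]
\item[(P3)] all other sites of $\V$, apart from at most $\eta k$ exceptional sites, satisfy $\|X_\bi-X_\bo\|\ge\delta_\ell/\eta$.
\end{itemize}
\end{lemma}

\subsection*{Proof of Lemma~\ref{realize}}

We define $X_\bi$ through a sequence of digits, one for each level $\ell\ge1$. The digit of level $\ell$ arranges the sites into copies of the pattern at the spatial scale $R_{n_\ell}$. Independent random shifts hide this arrangement from small sets of sites.

\medskip\noindent\textit{Parameters.} Take $\eta$ so small that $\big|\|s_c-s_{c'}\|-1\big|>\eta$ and $\|x_c-x_{c'}\|+\eta<1/\eta$ for all $c,c'$. Choose an integer $T\ge2\sqrt{N+d}/\eta$. Put $\sigma_c=\lfloor Ts_c\rfloor$ and $\xi_c=\lfloor Tx_c\rfloor$, where integer parts are taken coordinatewise. Choose a $d$-th power $P>T+1+\max_{c,c'}\|\sigma_c-\sigma_{c'}\|_\infty$, and an integer $q\ge2$ with
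\begin{equation}\label{q}
1-\Big(\frac{q-1}{q+1}\Big)^N+\frac{2dT}{q\eta}\le\frac\eta2.
\end{equation}
Let $\mathbb G$ be the finite group $\Z_P^N\times\Z_q^d$.

Start from $\Lambda_0=Q_0=\Pi_0=1$. Given the lower levels and a value of $n_\ell$, write $k,R$ as in the lemma. Let $Q_\ell$ be the largest $d$-th power not exceeding $(R/T)^N/(m\Pi_{\ell-1}k)$, and put
\[
\Lambda_\ell=q\lceil R\rceil,\qquad\Pi_\ell=\Pi_{\ell-1}Q_\ell|\mathbb G|.
\]
As $n_\ell\to\infty$ with the lower levels fixed, $Q_\ell\asymp R^N/k\asymp\Lambda_\ell^{2\theta_0}$. We can therefore take $n_\ell$ so large that
\begin{equation}\label{growth}
\Lambda_\ell\ge2\Lambda_{\ell-1},\qquad Q_\ell\ge\max\big\{4Q_{\ell-1},\ (4\Lambda_{\ell-1}+1)^{2N},\ \Lambda_\ell^{2\theta_0-1/\ell}\big\}.
\end{equation}
One more requirement that $n_\ell$ be large, again depending only on the lower levels, appears in the verification of (P1)--(P3).

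\medskip\noindent\textit{Digits.} Besides its cluster $c_\bi$, each site receives at each level the following variables, all independent:
\begin{itemize}
\item a \emph{mark}, uniform on $[0,1]$;
\item an \emph{address} $A_\bi^\ell$, uniform on $\{1,\dots,Q_\ell\}$;
\item \emph{shifts} $\Theta_\bi^\ell(a)$, $0\le a\le Q_\ell$, uniform on $\mathbb G$.
\end{itemize}
The \emph{leader} $\bz=\bz^\ell(\bi)$ of $\bi$ is the site with the largest mark of level $\ell$ in $\bi+[-\Lambda_\ell,\Lambda_\ell]^N$. Put $b^\ell(\bi)=\lfloor T(\bi-\bz)/R\rfloor$. Call $\bi$ \emph{inactive} at level $\ell$ if some $\bj\ne\bi$ with $\|\bj-\bi\|_\infty\le2\Lambda_{\ell-1}$ has $A_\bj^\ell=A_\bi^\ell$, and \emph{active} otherwise. Define $U_\bi^\ell\in\mathbb G$ by
\begin{equation}\label{code}
U_\bi^\ell=\begin{cases}
\Theta_\bz^\ell(A_\bi^\ell)+\big(b^\ell(\bi)-\sigma_{c_\bi},\ \xi_{c_\bi}\big)&\text{if $\bi$ is active},\\[2pt]
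\Theta_\bi^\ell(0)&\text{if $\bi$ is inactive}.
\end{cases}
\end{equation}
The digit of level $\ell$ at $\bi$ is $(A_\bi^\ell,U_\bi^\ell)$. It depends only on $c_\bi$ and on the variables of level $\ell$ within sup-distance $\Lambda_\ell$ of $\bi$.

\medskip\noindent\textit{Covariates.} Let $[0,1]^d$ be the cube of generation $0$. Divide each cube of generation $\ell-1$ into $Q_\ell P^N$ congruent cubes, called \emph{cells}, indexed in a fixed way by $\{1,\dots,Q_\ell\}\times\Z_P^N$. Divide each cell into $q^d$ congruent cubes of generation $\ell$, indexed by $\Z_q^d=\{0,\dots,q-1\}^d$ according to their positions. The digits of $\bi$ select a nested sequence of closed cubes, and $X_\bi$ is their common point. Put $\delta_\ell=T\,\Pi_\ell^{-1/d}$, which is $T$ times the side of a cube of generation $\ell$. The construction commutes with translations of $\Z^N$, so the field is strictly stationary.

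\subsubsection*{Verification of (R1) and (R2)}

Condition on all the $c_\bi$. The levels are then independent, and each digit is uniform because of the shift in (\ref{code}). Thus $X_\bo$ is conditionally uniform, which gives (R1).

Let $S$ have sup-diameter at most $2\Lambda_{\ell-1}$. Its active sites have distinct addresses at level $\ell$, so all its sites use distinct shifts. Their digits of level $\ell$ are therefore independent and uniform. For a given finite $S$ this holds at all but finitely many levels, so $(X_\bi)_{\bi\in S}$ has a density.

The digits of level $\ell$ at $\bi$ and $\bj$ are also independent when $\|\bi-\bj\|_\infty>2\Lambda_\ell$. So for each pair of sites there is at most one level at which the pair of digits is not uniform. At that level the two addresses are still independent, and each value of the pair of digits has probability at most $Q_\ell^{-2}$. The density of $(X_\bi,X_\bj)$ is thus at most $|\mathbb G|^2$.

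\subsubsection*{Verification of (R3)}

Let $u=|S|\le|S'|$. We may assume that the sup-distance between $S$ and $S'$ lies in $(2\Lambda_{\ell-1},2\Lambda_\ell]$ for some $\ell\ge1$. We use the fact that changing a joint law by $\pi$ in total variation changes a covariance of indicators by at most $3\pi$.

Define $\tilde Z_S$ by treating the sites of $S$ as active at all levels $l\ge\ell$. Define $\tilde Z_{S'}$ by ignoring the sites of $S$ in the test for inactivity at those levels. Then $(\tilde Z_S,\tilde Z_{S'})=(Z_S,Z_{S'})$ unless a site of $S$ is inactive at some level $l\ge\ell$. By (\ref{growth}), this has probability at most
\[
u\sum_{l\ge\ell}(4\Lambda_{l-1}+1)^N/Q_l\le2uQ_\ell^{-1/2}.
\]

Let $\mathcal E$ be the $\sigma$-field generated by the marks and shifts of all levels $l\ge\ell$. Apart from these variables, $\tilde Z_S$ depends only on the clusters of the sites of $S$, on their addresses at levels $l\ge\ell$, and on the variables of lower levels within sup-distance $\Lambda_{\ell-1}$ of $S$. The vector $\tilde Z_{S'}$ depends on none of these three groups. So the two vectors are independent given $\mathcal E$, and for Borel sets $A,B$,
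\[
\big|\mathrm{Cov}(\I_A(\tilde Z_S),\I_B(\tilde Z_{S'}))\big|^2\le\mathrm{Var}\,\PP(\tilde Z_S\in A\mid\mathcal E)=\mathrm{Cov}(\I_A(\tilde Z_S),\I_A(\tilde Z_S^*)).
\]
Here $\tilde Z^*_S$ is built from the same marks and shifts of levels $l\ge\ell$ and from independent copies of all other variables.

Except on an event of probability at most $2u^2\sum_{l\ge\ell}Q_l^{-1}\le3u^2/Q_\ell$, the $2u$ addresses used by $\tilde Z_S$ and $\tilde Z^*_S$ are distinct at every level $l\ge\ell$. In that case, given everything except the shifts of these levels, all the variables $U^l_\bi$, $l\ge\ell$, of both vectors are independent and uniform. Replacing them by new independent uniform variables therefore changes the law of $(\tilde Z_S,\tilde Z_S^*)$ by at most $3u^2/Q_\ell$. After this replacement the two vectors are independent. So the last covariance is at most $9u^2/Q_\ell$.

Altogether the left side of (R3) is at most $9uQ_\ell^{-1/2}$. By (\ref{growth}), $Q_\ell^{-1/2}\le C_\theta\Lambda_\ell^{-\theta}$ for every $\theta<\theta_0$. Since $\mathrm{dist}(S,S')\le2\sqrt N\Lambda_\ell$, (R3) follows.

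\subsubsection*{Verification of (P1)--(P3)}

We drop the superscript $\ell$. Let $E_1$ be the event that all sites of $[-R,R]^N$ have the same leader and that $X_\bo$ is at distance at least $\delta_\ell/\eta$ from the boundary of its cell. The first condition holds if the largest mark in the centered cube of half-side $(q+1)\lceil R\rceil$ lies in that of half-side $(q-1)\lceil R\rceil$. For the second, $X_\bo$ is uniform and a cell has side $q\delta_\ell/T$. So (\ref{q}) gives $\PP(E_1)\ge1-\eta/2$.

Call \emph{boxes} the level sets of the map $\bi\mapsto\lfloor T(\bi-\bz(\bo))/R\rfloor$. Let $E_2$ be the event that:
\begin{itemize}
\item[(a)] the origin is active;
\item[(b)] at most $\eta k/2$ sites of $\V$ are inactive and have address $A_\bo$;
\item[(c)] for each box meeting $[-R,R]^N$, each cluster $c$ and each value of the first $\ell-1$ digits, the number of sites $\bi\ne\bo$ of the box with $c_\bi=c$, with these digits and with $A_\bi=A_\bo$ is within $\eta k/2$ of $m_ck$.
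\end{itemize}
Let $n_\ell\to\infty$ with the lower levels fixed. Then (a) fails with probability $O(1/Q_\ell)$. When (a) holds, a site counted in (b) shares its address with $\bo$ and with a third site within sup-distance $2\Lambda_{\ell-1}$ of it. The expected number of such sites is $O(R^N/Q_\ell^2)=o(k)$.

For (c), condition on the marks of level $\ell$ and on $A_\bo$. Each count is a sum of indicators with range of dependence at most $2\Lambda_{\ell-1}$. Its mean is
\[
(1+o(1))\Big(\frac RT\Big)^N\frac{m_c}{m\,\Pi_{\ell-1}Q_\ell}=(1+o(1))\,m_ck,
\]
and its variance is $O(k)$. The number of counts is bounded. By the Markov and Chebyshev inequalities, $\PP(E_2)\to1$. We take $n_\ell$ so large that $\PP(E_2)\ge1-\eta/2$.

Now work on $E_1\cap E_2$. By (\ref{code}), an active site $\bi\in\V$ is assigned the same cell as $\bo$ exactly when it has the same lower digits, the same address, and
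\[
b(\bi)-b(\bo)\equiv\sigma_{c_\bi}-\sigma_{c_\bo}\pmod P.
\]
Since $\|b(\bi)-b(\bo)\|_\infty\le T+1$, the choice of $P$ makes this congruence an equality. Let $I_c$ be the set of these sites with $c_\bi=c$. It lies in the box of index $b(\bo)+\sigma_c-\sigma_{c_\bo}$. All sites of this box satisfy
\[
\|\bi/R-(s_c-s_{c_\bo})\|\le2\sqrt N/T\le\eta.
\]
So the box is contained in $\V\cup\{\bo\}$ if $c$ is visible from $c_\bo$, and is disjoint from it otherwise. Now (b) and (c) give (P1).

For $\bi\in I_c$, the positions of $\bi$ and $\bo$ within the cell differ by $\xi_c-\xi_{c_\bo}$ modulo $q$. No reduction modulo $q$ occurs, because $X_\bo$ is at distance at least $\delta_\ell/\eta$ from the boundary. Hence
\[
\|(X_\bi-X_\bo)/\delta_\ell-(x_c-x_{c_\bo})\|\le2\sqrt d/T\le\eta,
\]
which completes (P2). Every remaining site of $\V$ is either counted in (b) or assigned another cell. This gives (P3). \eop

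\subsection*{The extremal pattern}

For $\bn=(n,\dots,n)$ we have $|\bi|_\bn=\|\bi\|/R_n$ with $R_n=nh_\bn$. Under (A2$'$), $R_n\asymp n^\gamma$, so Lemma~\ref{realize} applies.

Fix $\kappa$ pairs $(u_a,v_a)$ satisfying (\ref{kappa}). Choose $\beta\in(1/2,1)$ and $\nu\in(0,1)$ such that
\[
\|u_a-u_b\|>1\Rightarrow\beta\|u_a-u_b\|>1,\qquad\|v_a-v_b\|>1\Rightarrow\|v_a-v_b\|>1+\nu.
\]
Let $\mathcal A\subset\{1,\dots,\kappa\}$, and let $x_*$ satisfy $\|v_a-x_*\|\le1$ for all $a\in\mathcal A$. Let $\omega>0$ and $0<\epsilon<1/4$. A \emph{star} consists of the following clusters.
\begin{center}
\begin{tabular}{l|ccc}
\hline
& location & covariate & mass\\
\hline
center & $0$ & $x_*$ & $\mu_1=(1-\epsilon)/(1+\omega)$\\
arm $a\in\mathcal A$ & $\beta u_a$ & $v_a$ & $\mu_0=(1-2\epsilon)\,\omega/(1+\omega)$\\
tip $a\in\mathcal A$ & $\beta u_a$ & $(2+\nu)v_a$ & $3\epsilon$\\
\hline
\end{tabular}
\end{center}
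The tips serve to fix the bandwidth at the arms. The masses satisfy
\begin{equation}\label{masses}
\mu_0<\omega\mu_1,\qquad\mu_0+\mu_1<1<\mu_0+\mu_1+3\epsilon.
\end{equation}
A star is \emph{full} if $|\mathcal A|=\kappa$, $x_*=0$ and $\omega\ge1$.

The next patterns consist of stars and of isolated clusters with location $0$. These components are translated in $\R^d$ so that covariates from different components are at distance at least $10$. The number $\eta$ is always chosen last, and the constants in $O(\eta)$ depend on the pattern and on $\lambda$. Call \emph{neighbors} the sites $\bi\in\V$ with $\|X_\bi-X_\bo\|\le H_\bo$. By (R2) there are almost surely exactly $k$ of them. For small $\eta$, (P1)--(P3) have two consequences.

\begin{itemize}
\item[(S1)] \emph{If $c_\bo$ is the arm $a$ of a star, then $|H_\bo/\delta_\ell-(1+\nu)|\le\eta$. The neighbors are all the sites of $I_c$ for this arm and for the center, some sites of the tip $a$, and some exceptional sites.}

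Indeed, the arm, the center and the tip are at covariate distances $0$, at most $1$, and $1+\nu$ from $c_\bo$. If the arm or tip $b\ne a$ is visible, then $\|u_a-u_b\|\le1$, so $\|v_a-v_b\|>1+\nu$ by (\ref{kappa}). Since $v_a\ne v_b$, also $\|(2+\nu)v_b-v_a\|>1+\nu$. The claim follows from (\ref{masses}).

\item[(S2)] \emph{If $c_\bo$ is the center of a full star, then every neighbor is in the center, is in an arm of this star, or is exceptional.}

Indeed, the pairs $(\pm u,\pm v)$ show that $\kappa\ge4$. So the arms, which are visible and at covariate distance $1$, have total mass $\kappa\mu_0\ge2(1-2\epsilon)>1$.
\end{itemize}
With the kernels (\ref{kernels}), a neighbor from a cluster with the same location as $c_\bo$ has weight $1$. A neighbor from a cluster at spatial distance $\beta$ has weight $\lambda$.

\subsection*{Proof of Theorem~\ref{lower}}

The upper bound is Theorem~\ref{upper}. For the lower bound take a full star with $\omega=\lambda$. Give the label $1$ to the center and the tips, and the label $0$ to the arms.

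If $c_\bo$ is an arm, then by (S1) the label $0$ receives weight at most $(\mu_0+O(\eta))k$, and the label $1$ at least $(\lambda\mu_1-O(\eta))k$. Since $\mu_0<\lambda\mu_1$, the rule errs. If $c_\bo$ is the center, then by (S2) the label $1$ receives at most $(\mu_1+O(\eta))k$, and the label $0$ at least $(1-\mu_1-O(\eta))k$. Since $\mu_1<1/2$, the rule errs again. The same holds for a star with the two labels exchanged. Thus $\overline L+\eta$ is at least the share of the total mass carried by centers and arms.

Let $p_0=1/(1+\lambda\kappa)$, and let $p_\epsilon$ be the share of the label $1$ in one star. By (\ref{masses}), $p_\epsilon>p_0$. As $\epsilon\to0$, $p_\epsilon$ tends to $p_0$ and the share of the tips tends to zero.

If $p\le p_0$, add an isolated cluster of label $0$ so that $\PP(Y_\bo=1)=p$. The star then carries the share $p/p_\epsilon$ of the mass, which tends to $(1+\lambda\kappa)p$.

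If $p_0<p\le1/2$, then $p_\epsilon<p<1-p_\epsilon$ for small $\epsilon$. Suitable numbers of stars and of stars with exchanged labels bring the share of the label $1$ arbitrarily close to $p$. If necessary, an isolated cluster of arbitrarily small relative mass makes it equal to $p$. The stars then carry a share arbitrarily close to one.

In both cases $L^*=p$ by (R1). Letting $\eta$ and then $\epsilon$ tend to zero proves the theorem. \eop

\subsection*{Proof of Theorem~\ref{allkernels}}

Let $e$ be uniform on the unit sphere of $\R^d$ and let $v$ be a unit vector. Then $\E\langle v,e\rangle^2=1/d$ and $\E\langle v,e\rangle^4=3/(d(d+2))$. The Paley--Zygmund inequality and symmetry give $\PP(\langle v,e\rangle\ge(2d)^{-1/2})\ge1/24$. So for some $e$, the set $\mathcal A=\{a:\langle v_a,e\rangle\ge(2d)^{-1/2}\}$ has at least $\kappa/24$ elements. With $x_*=(2d)^{-1/2}e$ we have
\[
\|v_a-x_*\|^2\le1-\frac1{2d}<\Big(1-\frac1{4d}\Big)^2,\qquad a\in\mathcal A.
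\]
Take the corresponding star with $\omega=K_1(1-\frac1{4d})/\lambda$, labeled as in the previous proof. Add an isolated cluster of label $0$ so that $\PP(Y_\bo=1)\le1/2$. Then $L^*=(\mu_1+3\epsilon|\mathcal A|)/m$.

Let $c_\bo$ be an arm and let $\eta$ be small. By (S1), $H_\bo\ge\delta_\ell$, so every site of the center has weight at least $K_1(1-\frac1{4d})=\lambda\omega$. The label $1$ receives at least $(\lambda\omega\mu_1-O(\eta))k$, and the label $0$ at most $(\lambda\mu_0+O(\eta))k$. By (\ref{masses}) the rule errs. Hence
\[
\frac{\overline L}{L^*}\ge\frac{|\mathcal A|\mu_0-m\eta}{\mu_1+3\epsilon|\mathcal A|}.
\]
As $\eta$ and then $\epsilon$ tend to zero, the right side tends to $|\mathcal A|\omega\ge\kappa\omega/24$. \eop

\subsection*{Proof of Theorem~\ref{corner}}

For $\bn=(n,\dots,n)$, the rule uses the nonzero sites of the nonnegative orthant in a ball of radius $R_n\asymp n^\gamma$. Choose an integer $J$ and $\mu\in(0,1/3]$ with $2/(2+J\mu)=p$. Apply Lemma~\ref{realize} to the following pattern. One cluster has location $0$, covariate $0$, label $1$ and mass $2$. The clusters $a=1,\dots,J$ have label $0$, mass $\mu$, and
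\[
s_a=-\frac a{2J\sqrt N}(1,\dots,1),\qquad x_a=(3^{-a},0,\dots,0).
\]
Then $L^*=p$. Let $c_\bo=a$ and let $\eta$ be small. By (P2), the cluster of label $1$ lies inside the orthant, at covariate distance $3^{-a}$. The clusters $b>a$ lie outside the orthant, and the clusters $b<a$ are at covariate distance at least $2\cdot3^{-a}$. So at most $(1/3+2\eta)k$ of the $k$ voters have label $0$, and the rule errs. Thus $\overline L\ge1-p-\eta$. \eop

\subsection*{Proof of Theorem~\ref{mae}}

(i) Each set $C_\bj(H_\bj)$ has exactly $k+1$ sites. So the normalized weights $W_{\bj\bi}=w_{\bj\bi}/\sum_\bl w_{\bj\bl}$ are at most $\lambda/k$. Apply Lemma~\ref{cover} to $J=\{\bj\ne\bo:\bo\in C_\bj(H_\bj)\}$ with the radii $H_\bj$. All the selected sets contain $\bo$, so there are at most $\kappa$ of them. Each contains at most $k$ sites of $J$. Hence $|J|\le\kappa k$ and $\sum_\bj W_{\bj\bo}\le\lambda\kappa$. By stationarity,
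\[
\E\sum_\bi W_{\bo\bi}|\varepsilon_\bi|=\E\Big[|\varepsilon_\bo|\sum_\bj W_{\bj\bo}\Big]\le\lambda\kappa\,\E|\varepsilon_\bo|.
\]
Moreover
\[
|\widehat Y_\bo-Y_\bo|\le|\varepsilon_\bo|+\sum_\bi W_{\bo\bi}|\varepsilon_\bi|+\mathrm{Lip}(r)H_\bo.
\]
Lemma~\ref{radius}, with $A$ equal to twice the bound on $\|X_\bo\|$, and Jensen's inequality give $\E H_\bo\le C(k/k')^{1/d}$. This proves (i).

\medskip
(ii) Regular fields satisfy the assumptions of (i), which gives the upper bound. For the lower bound take two full stars with the same parameters. Give their centers the labels $1$ and $-1$, and all other clusters the label $0$. Then $r\equiv0$ and $\E|\varepsilon_\bo|=2\mu_1/m$. By (S1) and (S2), the error $|\widehat Y_\bo-Y_\bo|$ is at least
\[
\frac{\lambda\mu_1}{1+(\lambda-1)\mu_1}-O(\eta)\quad\text{if $c_\bo$ is an arm},\qquad1-\mu_1-O(\eta)\quad\text{if $c_\bo$ is a center}.
\]
The ratio in the statement is therefore at least
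\[
\frac{\lambda\kappa\mu_0}{1+(\lambda-1)\mu_1}+1-\mu_1-O(\eta).
\]
Let $\eta\to0$, and then let $\omega\to\infty$ and $\epsilon\to0$. Since $\mu_1\to0$ and $\mu_0\to1$, the limit is $1+\lambda\kappa$. \eop

\subsection*{Proof of Proposition~\ref{prop}}

Symmetry is clear, and a product of two configurations gives $\kappa_{N,d}\ge\tau_N\tau_d$. The products of the balls of radius $1/2$ about $u_a$ and $v_a$ are disjoint and lie in a product of balls of radius $3/2$. So $\kappa_{N,d}\le3^{N+d}$.

For a maximal configuration on the sphere of $\R^d$, the caps $\{x:\langle x,v_a\rangle\ge1/2\}$ cover the sphere. The convex hull of such a cap and the origin lies in the ball of center $v_a/2$ and radius $\sqrt3/2$. These balls cover the unit ball, so $\tau_d\ge(2/\sqrt3)^d$.

If $N=1$, each of the two values of $u_a$ occurs at most $\tau_d$ times, so $\kappa_{1,d}=2\tau_d$.

If $N=2$, choose $\phi\in(\pi/3,\pi)$ so that no angle between two of the $u_a$ lies in $(\pi/3,\phi]$. By (\ref{kappa}), an arc of length $\phi$ contains $u_a$ for at most $\tau_d$ indices $a$. Averaging over the position of the arc gives $\kappa_{2,d}\,\phi/(2\pi)\le\tau_d$. So $\kappa_{2,d}<6\tau_d$, and in particular $\kappa_{2,2}\le29$.

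Finally, for $a\in\Z_{29}$ let $u_a$ and $v_a$ have the polar angles $2\pi a/29$ and $10\pi a/29$. Since $5/29>1/6$, it suffices to check that for each nonzero residue $j$, either $j$ or $5j$ is at cyclic distance at least $5$ from zero. For $j=\pm1,\pm2,\pm3,\pm4$, the distances of $5j$ from zero are $5,10,14,9$. Hence $\kappa_{2,2}=29$. \eop

\end{document}
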